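# MAXIMAL CYCLIC MONOTONICITY WITHOUT MAXIMAL MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Rockafellar asked in 1966 whether a maximal cyclically monotone relation on $E\times E^*$ must be maximal monotone when $E$ is not a Banach space. The answer is no. Among metrizable locally convex spaces, (LF)-spaces, and barrelled spaces with a fundamental sequence of bounded sets, the implication holds exactly in the Banach spaces. Every other space of these kinds carries one maximal cyclically monotone relation which has, for every $k$, a proper extension that is monotone of degree $k$. His question about "maximal" convex functions is also answered. In any locally convex space such a function is determined up to a constant by its subdifferential and is the supremum of its supporting affine functions. Its points of subdifferentiability, however, need not be dense in its effective domain.**

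Throughout, $E$ is a real Hausdorff locally convex space with dual $E^*$. A relation $\rho\subseteq E\times E^*$ is *monotone of degree $k$* if

$$\sum_{i=0}^{k}\langle x_{i+1}-x_i,x_i^*\rangle\le 0\qquad (x_{k+1}=x_0)\tag{1.1}$$

for any $k+1$ pairs $(x_i,x_i^*)\in\rho$, repetitions allowed. Degree 1 is ordinary monotonicity, and $\rho$ is *cyclically monotone* if (1.1) holds for all $k$. A *potential* of $\rho$ is a lower semi-continuous (l.s.c.) proper convex function $f$ with $\rho\subseteq\partial f$. Every cyclically monotone relation has one [9, §2]. In Banach spaces much more is true.

THEOREM (Rockafellar [9], with the proof completed in [10]). *On a Banach space, the maximal cyclically monotone relations coincide with the subdifferentials of l.s.c. proper convex functions. Each is maximal monotone, and its potential is unique up to a constant.*

In other spaces $\partial f$ can be empty [3]. Rockafellar therefore proposed to single out the *maximal* functions, meaning the l.s.c. proper convex $f$ for which $\partial f$ is maximal cyclically monotone. These are plentiful in every space, by Zorn's lemma, and they are the natural candidates for a theory that needs neither a norm nor completeness. He asked two questions about them. Is the subdifferential of a maximal function always maximal monotone [9, §5]? And does a maximal function satisfy the following conditions of [3], or have other significant properties [9, §2]?

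(A) $f$ is the l.s.c. hull of its restriction to $\operatorname{dom}\partial f$.

(B) $f$ is the supremum of the affine functions $f(a)+\langle\,\cdot-a,a^*\rangle$ with $a^*\in\partial f(a)$.

The known pathologies do not decide these questions. Closed convex sets without support points were constructed by Klee [6] in a Fréchet space, and by Borwein and Tingley [2] and Fonf [5] in incomplete normed spaces. They give subdifferentials which are not maximal in either sense. A relation that is maximal of degree 2 need not be maximal monotone [1], but that phenomenon occurs already in Euclidean space, where the theorem above excludes its cyclic analogue. Voisei [13] gives conditions, in terms of envelopes, for all subdifferentials on a space to be maximal monotone. We know of no earlier maximal cyclically monotone relation that fails to be maximal monotone.

We construct one in §§3–5, on the product space $R^{\mathbb N}$ and on every space that is not locally complete. It is not even maximal of any finite degree. In §7 we deduce that, within the three classes of spaces named in the abstract, the first question has a positive answer precisely for the Banach spaces. The second question is answered positively for (B) in §2, and negatively for (A) in §6.

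The construction has to remove a dense set of points from $\operatorname{dom}\partial f$ while keeping enough subgradients to determine $f$. The points we keep lie on countably many polygons. Long chains along these polygons connect everything with arbitrarily small loss in (1.1), whereas a short cycle through the origin always has a definite loss. All other subgradients are pushed into the completion of $E$ or off to infinity. This last idea comes from the supportless sets just cited.

**2. Uniqueness problem.** No assumption on $E$ beyond local convexity is needed in this section.

LEMMA 1. *Let $f$ and $g$ be l.s.c. proper convex functions, finite on a segment $S$, such that*

$$f(x+v)+g(x-v)\ge f(x)+g(x)\qquad(x\in S,\ v\in E).$$

*Then $g-f$ is constant on $S$. This applies in particular when $S\subseteq\operatorname{dom}\partial f$ and $g$ is a potential of $\partial f$.*

*Proof.* On $S$, both functions are continuous convex functions of one variable. They are both differentiable outside a countable set, and there the inequality forces their derivatives to agree. For the last assertion, add the two subgradient inequalities given by a common subgradient at $x$.

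THEOREM 1. *Let $f$ be a l.s.c. proper convex function with $\partial f\neq\emptyset$. Then $f$ is maximal if and only if every potential of $\partial f$ differs from $f$ by a constant. Every maximal function satisfies* (B).

*Proof.* Suppose the potential is unique up to a constant. A cyclically monotone extension of $\partial f$ has a potential, which must be $f+\text{const}$. The extension is therefore contained in $\partial f$.

Conversely, let $\rho=\partial f$ be maximal. Suppose that functions $\varphi$ on $E$ and $\psi$ on $E^*$, with values in $(-\infty,+\infty]$, satisfy

$$\varphi(x)+\psi(x^*)\ge\langle x,x^*\rangle\tag{2.1}$$

whenever $x\in\operatorname{dom}\rho$ or $x^*\in\operatorname{ran}\rho$, with equality on $\rho$. We claim that (2.1) holds everywhere. If it fails at $(a,a^*)$, then $a\notin\operatorname{dom}\rho$, and we may raise $\varphi(a)$ until equality holds at $(a,a^*)$. Any two pairs of $\rho\cup\{(a,a^*)\}$ then satisfy

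$$\langle x_{i+1}-x_i,x_i^*\rangle\le\varphi(x_{i+1})-\varphi(x_i).$$

So this larger relation is cyclically monotone, a contradiction.

Let $g$ be a potential of $\rho$, and let $g_0$ be the supremum of the functions $g(a)+\langle\,\cdot-a,a^*\rangle$ with $(a,a^*)\in\rho$. The claim applies to $g_0$ and the conjugate $g^*$, and gives $g_0\ge g^{**}=g$. Thus $g=g_0$. For $g=f$ this is (B).

Next put

$$m=\tfrac12(f+g),\qquad \varphi(x)=\inf_{v}\tfrac12\,[f(x+v)+g(x-v)]\le m(x).$$

For $(a,a^*)\in\rho$ and all $x$,

$$\varphi(x)\ge m(a)+\langle x-a,a^*\rangle=\langle x,a^*\rangle-m^*(a^*).$$

In particular $\varphi=m$ on $\operatorname{dom}\rho$. The claim applies to $\varphi$ and $m^*$, so $\varphi\ge m$. By Lemma 1, $g-f$ takes the same value at any two points of $\operatorname{dom}\rho$. Since $g=g_0$ and $f$ satisfies (B), we get $g=f+\text{const}$.

REMARK. An earlier criterion for the maximal cyclic monotonicity of an individual subdifferential is referred to in the introduction of [13]. We have not compared it with Theorem 1, and the two may overlap. Only the first paragraph of the above proof is used in what follows.

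**3. Cycles in a cube.** Let $Q$ be the set of sequences $x=(z_1,z_2,\dots)$ of *blocks* $z_j=(r_j,s_j,t_j)\in[0,1]^3$. Let $Q_0$ consist of the finitely supported ones. Define a convex function $h:Q\to[0,+\infty]$ by

$$h(x)=\sum_{j\ge1}\Big(r_j^{\,1+1/j}+\frac{s_j^{\,j+1}}{j}+t_j^2\Big).$$

For $x\in Q_0$ the gradient $\nabla h(x)$ is finitely supported. For $x,x'\in Q_0$ consider the Bregman distance

$$D(x',x)=h(x')-h(x)-\langle x'-x,\nabla h(x)\rangle .$$

It is a sum of nonnegative contributions, one from each coordinate. That of $t_j$ is $(t_j'-t_j)^2$. Those of $r_j$ and $s_j$ are unsymmetric, in opposite ways:

| value in $x'$, value in $x$ | contribution of $r_j$ | contribution of $s_j$ |
|---|---|---|
| $0,\ 1$ | $1/j$ | $1$ |
| $1,\ 0$ | $1$ | $1/j$ |

Choose a sequence of pairs $(a_j,b_j)$ of rational points of $Q_0$, with $a_j$ and $b_j$ supported in the blocks before the $j$th. We require every pair of rational points of $Q_0$ to occur for infinitely many even $j$ and infinitely many odd $j$. Write $(a;r,s,t)$ for $a$ with its $j$th block replaced by $(r,s,t)$. The $j$th polygon has the successive vertices

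$$p_j=(a_j;1,0,0),\quad (a_j;1,0,1),\quad (b_j;0,1,1),\quad q_j=(b_j;0,1,0).$$

Divide each of its three sides into $m_j$ equal parts, and let $K_j$ be the set of division points $x^0=p_j,x^1,\dots,x^{3m_j}=q_j$. These points are rational.

If a segment $[x,x']$ is divided into $m$ equal parts by points $x^l$, then

$$\sum_l D(x^l,x^{l+1})\le\sum_l\langle x^{l+1}-x^l,\nabla h(x^{l+1})-\nabla h(x^l)\rangle=\frac{\langle x'-x,\nabla h(x')-\nabla h(x)\rangle}{m}.\tag{3.1}$$

The same estimate holds for any differentiable convex function. We may therefore fix $m_j\ge j$ so large that, along the whole $j$th polygon,

$$\sum_l D(x^l,x^{l+1})\le 1/j.\tag{3.2}$$

At a point of $K_j$, the $j$th block has Euclidean norm at least 1 and all later blocks vanish. Hence the sets $K_j$ are disjoint, and none contains $0$. Let $K^+$ be their union over even $j$, and $K^-$ their union over odd $j$.

LEMMA 2. *If $m\ge1$, $x^1,\dots,x^m\in K^+\cup K^-$ and $x^0=x^{m+1}=0$, then*

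$$\sum_{l=0}^m\langle x^{l+1}-x^l,\nabla h(x^l)\rangle=-\sum_{l=0}^m D(x^{l+1},x^l)\le-\frac1m .$$

*Proof.* The equality holds because the values of $h$ cancel around the cycle. Let $j$ be the largest index for which $K_j$ contains some $x^l$. The points of the cycle outside $K_j$ have $j$th block zero.

If $t_j=1$ at some point of the cycle, then $t_j$ goes from 0 to 1 and back in $m+1$ steps. It contributes at least $4/(m+1)\ge1/m$.

Otherwise the cycle avoids the middle side of the polygon. Then $r_j$ and $s_j$ take only the values 0 and 1, and one of them takes both. Since the cycle is closed, that coordinate changes in both directions, and it contributes at least 1.

**4. Removal of subgradients.** In §§4–6 we assume that one of the following holds.

(I) There is a bounded sequence $(u_m)$ in $E$ such that $\sum2^{-m}u_m$ does not converge in $E$.

(II) $E=R^{\mathbb N}$ with the product topology.

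Condition (I) says that $E$ is not locally complete. Every incomplete metrizable space satisfies it: take $u_m=2^m(v_{m+1}-v_m)$ for a sufficiently fast Cauchy sequence $(v_m)$ with no limit.

In case (I) put $J=[0,1]$ and $\mu=1$. In case (II) put $J=[0,\infty)$ and $\mu=0$. We work on the box $B=Q\times J^{\mathbb N}$, whose points are written $v=(x,w)$. The four coordinates $r_n,s_n,t_n,w_n$ form the $n$th *group*. The truncation $P_N$ replaces all groups after the $N$th by zero.

For either sign define the polynomial

$$\pi_n^\pm(x)=\prod\big\{\,|P_nx-p|^2:\ p\in K^\pm\cap(K_1\cup\dots\cup K_n)\big\},$$

where the norm is Euclidean and an empty product is 1. If $P_Nx=x$ and $n\ge N$, then

$$\pi_n^\pm(x)=0\ \text{ if }x\in K^\pm,\qquad \pi_n^\pm(x)\ge\pi_N^\pm(x)>0\ \text{ if }x\notin K^\pm.\tag{4.1}$$

The inequality holds because each factor coming from a $K_j$ with $j>N$ is at least 1. Put

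$$G_n^\pm(x,w)=\frac{\pi_n^\pm(x)^2}{1+w_n}+\frac{\mu w_n}{n}+C_n\sum_i(x_i+x_i^2),$$

where $x_i$ runs over the $3n$ coordinates of the first $n$ blocks. The second derivative of $\pi^2/(1+w_n)$ in a direction $(\xi,\eta)$ is

$$\frac{2}{1+w_n}\Big(\nabla\pi\cdot\xi-\frac{\pi\eta}{1+w_n}\Big)^2+\frac{2\pi}{1+w_n}\nabla^2\pi[\xi,\xi]\ \ge\ -\text{const}\,|\xi|^2 .$$

So we can fix $C_n$ so large that both functions $G_n^\pm$ are convex on $B$ and satisfy $\partial G_n^\pm/\partial x_i\ge1$ for these $3n$ coordinates. Then choose a decreasing sequence $\varepsilon_n>0$ such that $\varepsilon_nG_n^\pm$ and each $\varepsilon_n\,\partial G_n^\pm/\partial x_i$ are at most $2^{-n}$ on $B$. Let

$$G^\pm=\sum_n\varepsilon_nG_n^\pm .$$

These functions are bounded, convex and continuous in the product topology. For $x_i$ in the $n$th block,

$$\varepsilon_n\le\frac{\partial G^\pm}{\partial x_i}\le2^{1-n},\qquad \frac{\partial G^\pm}{\partial w_n}=\varepsilon_n\Big(\frac\mu n-\frac{\pi_n^\pm(x)^2}{(1+w_n)^2}\Big).\tag{4.2}$$

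We now place the box in $E$. Let $\hat E$ be the completion of $E$; its dual is again $E^*$.

LEMMA 3. *In case* (I) *there is a biorthogonal system $(e_i,e_i^*)$ in $E\times E^*$, indexed by the coordinates of $B$, with the following properties. The $e_i$ lie in a Banach space $V$ continuously embedded in $\hat E$, and $\|e_i\|_V\le2^{1-n}\varepsilon_n$ for $i$ in the $n$th group. Moreover $\sum_n e_{w_n}\notin E$.*

*Proof.* Let $V$ be the image of $\ell^1$ under $\lambda\mapsto\sum\lambda_mu_m$, with the quotient norm. Then $V_0=V\cap E$ is a dense proper subspace of $V$. Fix $\hat u\in V\setminus V_0$.

One can build a biorthogonal sequence in $V\times E^*$ whose vectors lie in prescribed cosets of $V_0$ and have prescribed positive bounds on their norms. Indeed, suppose finitely many pairs have been chosen, and let $Z\ne\{0\}$ be the common kernel in $V$ of their functionals. It has a finite-dimensional complement inside $V_0$. Projecting along this complement shows that every coset of $V_0$ meets $Z$ in a dense subset of $Z$. Choose the next vector there, small and nonzero. It is independent of the earlier vectors, and the Hahn–Banach theorem in $\hat E$ gives the next functional.

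For the $n$th group, choose in this way three vectors in $V_0$ and one vector $d_n\in\hat u+V_0$, all of norm at most $2^{-n}\varepsilon_n$. The first three, with their functionals, serve for $r_n,s_n,t_n$. If $d_n^*$ is the functional paired with $d_n$, put

$$e_{w_n}=d_n-d_{n+1},\qquad e_{w_n}^*=d_1^*+\dots+d_n^*.$$

The resulting system is biorthogonal, its vectors lie in $E$, and $\sum e_{w_n}=d_1\notin E$. This proves the lemma.

In case (I), the map $v\mapsto\sum v_ie_i$ identifies $B$ with a compact convex subset of $\hat E$, and we put $C=B\cap E$. In case (II), let $e_i,e_i^*$ be the unit vectors and coordinate functionals, and put $C=B$. In both cases $C$ is closed and convex in $E$, it contains the finitely supported points of $B$, and convergence in $C$ is coordinatewise convergence. Also, for each $y\in E^*$ and all large $n$,

$$|\langle e_i,y\rangle|\le\mu\varepsilon_n/n\qquad(i\text{ in the }n\text{th group}).\tag{4.3}$$

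Define l.s.c. proper convex functions on $E$ by

$$f^\pm(v)=h(x)+G^\pm(x,w)\ \text{ if }v=(x,w)\in C,\qquad f^\pm(v)=+\infty\ \text{ otherwise}.$$

For $0\le\tau\le1$, define $f_\tau$ in the same way from $\tau G^++(1-\tau)G^-$.

LEMMA 4. (a) *If $f_\tau$ has a subgradient at $v=(x,w)$, then $x\in K^+$ when $\tau>0$, and $x\in K^-$ when $\tau<1$.*

(b) *Let $v=(x,w)\in B$ satisfy $x\in K^\pm$ and $P_Nv=v$. Put $y_N(v)=\sum\partial_i(h+G^\pm)(v)\,e_i^*$, summed over the first $N$ groups. Then for all $v'\in C$,*

$$f^\pm(v')\ge f^\pm(v)+\langle v'-v,y_N(v)\rangle+\sum_{n>N}\varepsilon_n\Big(r_n'+s_n'+t_n'+\frac{\mu w_n'}{n}\Big).\tag{4.4}$$

*In particular $y_N(v)\in\partial f^\pm(v)$.*

*Proof.* (a) Let $y$ be the subgradient. If a coordinate $x_i$ of the $n$th block is positive, we may decrease it within $C$. Since $h$ is increasing in each coordinate, (4.2) gives $\langle e_i,y\rangle\ge\varepsilon_n$. By (4.3) this happens for only finitely many $n$, so $x\in Q_0$.

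Suppose $\tau>0$ and $x\notin K^+$. By (4.1) there is $\delta>0$ with $\tau\pi_n^+(x)^2\ge\delta$ for all large $n$. For such $n$, if $w_n$ can be increased within $J$, then

$$\langle e_{w_n},y\rangle\le\varepsilon_n\Big(\frac\mu n-\frac{\delta}{(1+w_n)^2}\Big).$$

In case (II), $w_n$ can always be increased, and this contradicts (4.3). In case (I), (4.3) forces $w_n=1$ for all large $n$. Then $v$ differs from $\sum e_{w_n}$ by a finite combination of the $e_i$, so $v\notin E$, again a contradiction. The other sign is treated in the same way.

(b) Add the tangent inequalities at $v$ of the convex terms of $h$ and $G^\pm$. The resulting series converge absolutely by (4.1) and (4.2). The coordinates of $v$ beyond the $N$th group vanish. In the $n$th group, for $n>N$, the partial derivatives are at least $\varepsilon_n$ for $r_n,s_n,t_n$, and equal $\mu\varepsilon_n/n$ for $w_n$. This gives (4.4).

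**5. Maximal monotone relations.** We can now answer the first question.

THEOREM 2. *Let $E$ satisfy* (I) *or* (II), *and let $f$ be $f^+$ or $f^-$. Then $\partial f$ is maximal cyclically monotone and $\partial f(0)=\emptyset$. For every $k\ge1$ there is $y^0\in E^*$ such that $\partial f\cup\{(0,y^0)\}$ is monotone of degree $k$. In particular, $\partial f$ is not maximal monotone.*

*Proof.* We drop the sign from $G$ and $K$. Since $0\notin K$, Lemma 4(a) gives $\partial f(0)=\emptyset$.

*The extension.* The function equal to $G$ on $C$ and to $+\infty$ elsewhere is l.s.c., convex and finite at $0$. It therefore has approximate subgradients there [9, §3]. Choose $y^0\in E^*$ with

$$\langle v,y^0\rangle\le G(v)-G(0)+1/k\qquad(v\in C).\tag{5.1}$$

A cycle which uses $(0,y^0)$ several times splits into cycles which use it once. So let $(v^l,y^l)\in\partial f$ for $l=1,\dots,m$, where $1\le m\le k$, and put $v^0=v^{m+1}=0$. Write $v^l=(x^l,w^l)$. By Lemma 4(a), $x^1,\dots,x^m\in K$. Differentiating $f$ at $v^l$ along the segment toward $v^{l+1}$ gives

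$$\langle v^{l+1}-v^l,y^l\rangle\le\langle x^{l+1}-x^l,\nabla h(x^l)\rangle+G(v^{l+1})-G(v^l)\qquad(1\le l\le m).$$

Since $\nabla h(0)=0$, (5.1) gives the same inequality for $l=0$, with $1/k$ added on the right. On summing, the terms in $G$ cancel. By Lemma 2 the sum in (1.1) is at most $1/k-1/m\le0$.

*Maximality.* Let $g$ be any potential of $\partial f$. By Theorem 1 it suffices to prove that $g=f+\text{const}$. We do this in three steps.

*Step 1: finitely supported points.* Let $x\in K$. By Lemmas 1 and 4(b), the finite number

$$c(x)=g(x,w)-f(x,w)$$

is the same for all finitely supported $w\in J^{\mathbb N}$.

Suppose $K_j\subseteq K$. Apply the subgradient inequality for $g$ at successive points of $K_j$, with $w=0$ and the subgradients $y_j$ of Lemma 4(b). It shows that $c(x^{l+1})-c(x^l)$ is at most $D(x^l,x^{l+1})$ plus the corresponding Bregman distance for $G(\cdot,0)$. By (3.1) and (4.2), the latter distances add up to at most $6/m_j$ on each side of the polygon. With (3.2) we obtain

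$$c(q_j)\le c(p_j)+19/j.\tag{5.2}$$

Fix rational $a,b\in Q_0$. Let $j\to\infty$ through the indices with $K_j\subseteq K$ and $(a_j,b_j)=(a,b)$. Then $q_j\to b$ coordinatewise, and $h(q_j)=h(b)+1/j$. For finitely supported $w'$, the lower semi-continuity of $g$ gives

$$g(b,w')-f(b,w')\le\liminf c(q_j).\tag{5.3}$$

Next let $(x,w)$ be any point of $C$. Use the subgradient $y_j(p_j,P_jw)$ of $g$ to bound $g(x,w)$ from below. The $w$-coordinates contribute nothing to the linear term. The tangent of $h$ satisfies

$$h(p_j)+\langle x-p_j,\nabla h(p_j)\rangle\ge h(a)+\langle x-a,\nabla h(a)\rangle-1/j .$$

By (4.2), the tangent of $G$ is at least $G(p_j,P_jw)-d(x,p_j)$, where

$$d(x,x')=\sum_n2^{1-n}\|z_n-z_n'\|_1 .$$

Since $p_j\to a$ coordinatewise, it follows that

$$g(x,w)\ge\limsup c(p_j)+h(a)+\langle x-a,\nabla h(a)\rangle+G(a,w)-d(x,a).\tag{5.4}$$

Take $x=a$ and $w$ finitely supported. Then (5.2), (5.3) and (5.4) give

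$$(g-f)(b,w')\le(g-f)(a,w).$$

The two points are arbitrary. Hence $g-f$ equals one constant $c$ at all finitely supported points of $C$ with rational $x$. This constant is finite, and $c(x)=c$ on $K$, because the points of $K$ are rational.

*Step 2: the rest of $C$.* Let $(x,w)\in C$. Let $a$ tend to $P_Nx$ through rational points supported in the first $N$ blocks, and then let $N\to\infty$. In (5.4) this gives $g(x,w)\ge f(x,w)+c$, also when $h(x)=+\infty$. Along the same limits, $(a,P_Nw)\to(x,w)$ and $f(a,P_Nw)\to f(x,w)$. The opposite inequality therefore follows from the lower semi-continuity of $g$.

*Step 3: points outside $C$.* Let $u\in E\setminus C$, and put $u_i=\langle u,e_i^*\rangle$. We must show that $g(u)=+\infty$.

Suppose some $u_i$ lies outside the interval allowed in $B$. There is a finitely supported $v=(x,w)$ with $x\in K$ whose $i$th coordinate is the endpoint nearest to $u_i$. At $v$, any positive multiple of the outward normal $\pm e_i^*$ can be added to a subgradient of $f$. Hence $g(u)=+\infty$.

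If every $u_i$ lies in its interval, we are in case (I), and $\hat u=\sum u_ie_i\in\hat E$ is different from $u$. Fix a finitely supported $v=(x,w)\in C$ with $x\in K$. For $y\in E^*$ put

$$y^{(N)}=y-\sum\langle e_i,y\rangle e_i^*,$$

summed over the first $N$ groups. By (4.3) and (4.4), $y_N(v)+y^{(N)}\in\partial f(v)$ for all large $N$. Therefore

$$g(u)\ge g(v)+\langle u-v,y_N(v)\rangle+\langle u-v,y^{(N)}\rangle .$$

The middle term does not depend on $y$, and it is nondecreasing in $N$ once $P_Nv=v$. The last term tends to $\langle u-\hat u,y\rangle$, which can be made arbitrarily large by the choice of $y$. Hence $g(u)=+\infty$.

Thus $g=f+c$ on all of $E$, and the proof is complete.

**6. Density problem.** To disprove (A) we use the two functions $f^\pm$ together.

THEOREM 3. *Let $E$ satisfy* (I) *or* (II). *There is a maximal cyclically monotone relation on $E\times E^*$ whose range lies in the union of two disjoint weak\* closed hyperplanes and meets both.*

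*Proof.* The space $E$ is isomorphic to $H\times R$ for a closed hyperplane $H$ which again satisfies (I) or (II). It is therefore enough to construct the relation on $E\times R$. Put

$$F(v,\theta)=\max\{f^+(v)+\theta,\ f^-(v)-\theta\},\qquad \theta(v)=\tfrac12\,[G^-(v)-G^+(v)].$$

The two terms of the maximum agree when $\theta=\theta(v)$.

Let $(y,\theta^*)\in\partial F(v,\theta)$. Then $\theta^*=2\tau-1$ with $0\le\tau\le1$. For every $v'$,

$$\inf_{\theta'}\,[F(v',\theta')-\theta^*\theta']=f_\tau(v'),$$

and so $y\in\partial f_\tau(v)$. Since $K^+$ and $K^-$ are disjoint, Lemma 4(a) shows that $\theta^*=\pm1$. Both values occur, because

$$(y,\pm1)\in\partial F(v,\theta)\quad\text{whenever}\quad y\in\partial f^\pm(v),\ \ \pm(\theta-\theta(v))\ge0.\tag{6.1}$$

It remains to prove that $F$ is maximal. Let $g$ be a potential of $\partial F$. For $v\in\operatorname{dom}\partial f^+$, (6.1) shows that $g(v,\theta)-\theta$ has a constant value $\chi(v)$ on $\theta\ge\theta(v)$. Put

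$$\tilde f(v')=\sup\{\chi(v)+\langle v'-v,y\rangle:\ (v,y)\in\partial f^+\}.$$

Then $g(v',\theta')\ge\tilde f(v')+\theta'$ everywhere. It follows that $\tilde f=\chi$ on $\operatorname{dom}\partial f^+$, so $\tilde f$ is a potential of $\partial f^+$. By the proof of Theorem 2, $\tilde f=f^++c^+$ for a constant $c^+$. Arguing likewise for the other sign, we get

$$g(v,\theta)\ge f^\pm(v)\pm\theta+c^\pm,$$

with equality at the points in (6.1). Evaluation at $(v,\theta(v))$, first for $v\in\operatorname{dom}\partial f^+$ and then for $v\in\operatorname{dom}\partial f^-$, gives $c^+=c^-=c$. Thus $g\ge F+c$, with equality at the points in (6.1).

In §5, every $v\in C$ was reached from points $(q_j,P_Nw)$ of $\operatorname{dom}\partial f^\pm$ by three successive limits. Along each of them $h$, $G^+$ and $G^-$ converge to their values at the limit point. Carry out these limits at the points $(v,\theta(v)\pm\sigma)$, with $\sigma\ge0$ fixed. Lower semi-continuity gives $g\le F+c$ on $C\times R$. Hence $g=F+c$, and $F$ is maximal by Theorem 1.

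COROLLARY. *On the space $c_{00}$ of finitely supported sequences with the Euclidean norm, there is a maximal function which fails* (A). *Its set of points of subdifferentiability has disconnected closure.*

*Proof.* The space $\ell^2$ with the topology of coordinatewise convergence is metrizable and incomplete, and its dual is $c_{00}$. Apply Theorem 3 to it and invert the relation. Inversion preserves (1.1), as one sees by reversing the cycle. We obtain a maximal cyclically monotone relation on $c_{00}\times\ell^2$, which equals $\partial f$ for any of its potentials $f$. Its domain lies in two disjoint closed hyperplanes and meets both. The convex set $\operatorname{dom}f$ contains points strictly between these hyperplanes, and (A) fails at those points.

In a Banach space, by contrast, $\operatorname{dom}\partial f$ is always pathwise connected (Veselý [12]).

**7. Characterization problem.** Call a maximal cyclically monotone relation *extensible* if, for every $k$, it has a proper extension which is monotone of degree $k$. Call it *split* if its domain or its range lies in the union of two disjoint closed hyperplanes and meets both. Here $E^*$ carries the weak\* topology.

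LEMMA 5. *Let $M$ be a closed subspace of $E$. If $E/M$ or $M$ carries an extensible relation, so does $E$. The same holds for split relations.*

*Proof.* Let $\rho$ be such a relation on $(E/M)\times M^\perp$, and put

$$\rho'=\{(v,y):(v+M,y)\in\rho\}.$$

This lifting does not change the sums (1.1). If $\rho'\cup\{(v,y)\}$ is monotone, then translating one pair of $\rho'$ along $M$ shows that $y\in M^\perp$. Hence $\rho'$ is maximal cyclically monotone. Proper extensions and pairs of hyperplanes lift as well.

Both properties depend only on the duality and are preserved by inversion. Since $M^*=E^*/M^\perp$, the case of the subspace $M$ follows from the case of a quotient, applied to $E^*$.

We also need two results on the structure of locally convex spaces. Let $R^{(\mathbb N)}$ denote the space of countably infinite dimension with its finest locally convex topology. It is complete, and its dual is $R^{\mathbb N}$. An (LF)-space is a Hausdorff inductive limit of an increasing sequence of Fréchet spaces.

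THEOREM (Eidelheit [4]). *A Fréchet space which is not normable has a quotient isomorphic to $R^{\mathbb N}$.*

THEOREM (Saxon [11]; Narayanaswami and Saxon [7]; see also [8, Chapter 8]). *A barrelled space which is the union of an increasing sequence of nowhere dense absolutely convex sets contains a copy of $R^{(\mathbb N)}$. So does every nonmetrizable (LF)-space.*

THEOREM 4. *Let $E$ be a metrizable locally convex space, an (LF)-space, or a barrelled space with a fundamental sequence of bounded sets. The following are equivalent.*

(a) *The topology of $E$ is that of a Banach space.*

(b) *Every maximal cyclically monotone relation on $E\times E^*$ is maximal monotone.*

(c) *Every maximal cyclically monotone relation on $E\times E^*$ is, for some $k$, maximal among the relations which are monotone of degree $k$.*

(d) *For every maximal cyclically monotone relation on $E\times E^*$, the closure of the domain and the weak\* closure of the range are convex.*

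*Proof.* Rockafellar's theorem shows that (a) implies (b), and (b) gives (c) with $k=1$. In a Banach space, $\operatorname{dom}\partial f$ and $\operatorname{ran}\partial f$ are norm dense in the convex sets $\operatorname{dom}f$ and $\operatorname{dom}f^*$ [3]. So (a) implies (d).

Suppose (a) fails. It suffices to find an extensible relation and a split relation on $E\times E^*$, since these contradict (c) and (d).

If $E$ is metrizable and incomplete, it satisfies (I), and Theorems 2 and 3 apply directly.

If $E$ is metrizable and complete, it is not normable, so it has $R^{\mathbb N}$ as a quotient. Apply Theorems 2 and 3 in case (II), and then Lemma 5.

If $E$ is not metrizable, it contains $R^{(\mathbb N)}$. For (LF)-spaces this was quoted above. In the third class, the closed absolutely convex hulls of an increasing fundamental sequence of bounded sets cover $E$, and they are nowhere dense because $E$ is not normable. The copy of $R^{(\mathbb N)}$ is complete, hence closed. It carries the inverses of the relations constructed on $R^{\mathbb N}$, and Lemma 5 finishes the proof.

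REMARK. In particular, Rockafellar's first question has a negative answer on $C^\infty[0,1]$, on the Schwartz space, on the space of test functions, and on the space of tempered distributions. Some restriction on $E$ is necessary in Theorem 4, because inversion shows that (b) holds on every dual Banach space with its weak\* topology. We have not determined which spaces satisfy (b) among all locally convex spaces.
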